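# A Short Proof of the Convergence Rate of TransGLM for High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Zhang, Cai and Li introduced TransGLM, a constrained $\ell_1$-minimization estimator that uses auxiliary studies to fit a sparse generalized linear model (GLM). We give a short, self-contained proof of its $\ell_2$- and $\ell_1$-error bounds. The argument reduces to one inequality in one scalar, and its only probabilistic input is Bernstein's inequality. For the original tuning, two of the original sample size conditions are not needed.

The printed theorem requires a correction. Apart from three implicit conventions, its $\ell_2$-bound is false for the original tuning when the contrasts are very small. We prove that bound wherever it holds and show that it fails elsewhere. We also prove it in every regime after changing one term of the tuning parameter.

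**Keywords:** Dantzig selector, generalized linear models, restricted strong convexity, transfer learning.

## 1 Introduction

Suppose that a target study provides $n_0$ observations from a GLM with an $s$-sparse coefficient vector $\beta\in\mathbb R^p$. For $1\le k\le K$, an auxiliary study provides $n_k$ observations with coefficient vector $\beta+\delta_k$, where $\|\delta_k\|_q\le h$ for some $q\in[0,1]$. Put $N=\sum_{k=0}^Kn_k$ and
$$T=\begin{cases}h\log p/n_0,&q=0,\\ h^q(\log p/n_0)^{1-q/2},&0<q\le1.\end{cases}$$
The main theorem of Li, Zhang, Cai and Li (henceforth LZCL) is their Theorem 3.1. It asserts that, with high probability, the TransGLM estimator satisfies
$$\|\hat\beta-\beta\|_2^2\lesssim\frac{s\log p}{N}+T\wedge h^2,\tag{1}$$
$$\|\hat\beta-\beta\|_1\lesssim s\sqrt{\frac{\log p}{N}}+\sqrt{sT},\tag{2}$$
provided that, for a small constant $c_1$,
$$s\log p\le c_1n_0\wedge\sqrt N,\qquad T\le c_1,\qquad sT\log p\le c_1,\qquad Kn_0\le c_1N.\tag{3}$$
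A proof has to deal with nonlinear scores, with unrelated Hessians across studies, and with the fact that only the target sample separates $\beta$ from the contrasts. This paper handles all three by an elementary argument.

### 1.1 Related work

Li, Cai and Li (2022) obtain rates of this form in linear models. Tian and Feng (2023) treat GLMs with $q=1$ by correcting a pooled Lasso, under a condition relating the Hessians of the studies. He et al. (2024) avoid such a condition in linear models by using a fused penalty. Their first-step bound contains a factor that grows with $K$, and their two-step bound requires $n_k\gtrsim K^2s\log p$. Bai et al. (2024) carry the LZCL program over to quantile regression, using a preliminary $\ell_1$-bound and a growth condition on it. Curvature bounds for GLMs are usually taken from the restricted strong convexity theory of Negahban et al. (2012), which rests on truncation, contraction and peeling.

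Several of our ingredients are borrowed. The cone inequality and the comparison with an auxiliary feasible point come from Candès and Tao (2007). The feasibility of the Lasso for a Dantzig constraint is used by Bickel et al. (2009). Splitting an $\ell_q$-sparse vector at a threshold follows Negahban et al. (2012). The average of the study-wise fits appears as an estimator in He et al. (2024). Our use of the Lipschitz property of $\log\ddot\psi$ follows Bach (2010) and Huang and Zhang (2012). Our net combines Maurey's counting argument (Pisier, 1981) with a convex hull argument of the kind used by Mendelson et al. (2008).

### 1.2 Our contributions

The proof is short for three reasons.

1. We average the *unsquared* errors of the studies. The $\ell_1$-remainders in the curvature bounds are then dominated by the norm that the program minimizes, and no factor of $K$ arises.
2. Our curvature bound holds on all of $\mathbb R^p$. We therefore need no preliminary rate for $\hat\beta$ and no comparison of Hessians at estimated and true parameters. The bound is proved by rounding to a lattice, without symmetrization, contraction, chaining or peeling.
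3. One deterministic lemma covers both TransGLM and the Lasso that initializes it.

For the original tuning we prove (2) in all regimes. We prove (1) whenever $T\lesssim s\log p/N+T\wedge h^2$, and we show that it is false otherwise. Replacing $T$ by $T\wedge h^2$ in the tuning parameter restores (1) in all regimes. These results use three conventions, listed in Section 2.2, each of which repairs a failure of the literal statement.

All references to LZCL are to the manuscript version. We have not seen its supplement, which contains the original proof, or the text of the journal version. Our comparison with that proof is therefore limited to the hypotheses it requires.

### 1.3 Organization

Section 2 describes the estimator and the idea of the proof. Section 3 states the results. Section 4 proves the upper bounds, and Section 5 shows that the corrections are necessary.

### 1.4 Notation

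We take $p\ge2$ and $s\ge1$, and $h$ is an integer when $q=0$. Sums over $k$ run from $0$ to $K$. Set
$$\pi_k=\frac{n_k}{N},\qquad \tau_k=\sqrt{\frac{\log p}{n_k}},\qquad m=\min\{\log p,n_0,\dots,n_K\}.$$
If $X_k$ is the design matrix of study $k$, let $\|z\|_{(k)}=\|X_kz\|_2/\sqrt{n_k}$. The coordinate vectors are $e_1,\dots,e_p$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

We write $x\lesssim y$ for $x\le Cy$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the constants $\sigma,\kappa,M,a,A,B$ introduced below.

## 2 The constrained $\ell_1$-minimization estimator

### 2.1 Model setup

Let $\delta_0=0$ and $w_k=\beta+\delta_k$. The pairs $(x_{ki},y_{ki})$, for $0\le k\le K$ and $1\le i\le n_k$, are independent. The only property of the GLM that we use is
$$y_{ki}=\dot\psi(x_{ki}^\top w_k)+\varepsilon_{ki},\qquad \mathbb E[\varepsilon_{ki}\mid x_{ki}]=0.$$
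The average negative log-likelihood of study $k$ is $L_k(b)=n_k^{-1}\sum_i\{\psi(x_{ki}^\top b)-y_{ki}x_{ki}^\top b\}$. Its gradient splits as $\nabla L_k(w_k+z)=G_k(z)-\xi_k$, where
$$G_k(z)=\frac1{n_k}\sum_ix_{ki}\{\dot\psi(x_{ki}^\top(w_k+z))-\dot\psi(x_{ki}^\top w_k)\},\qquad \xi_k=\frac1{n_k}\sum_ix_{ki}\varepsilon_{ki}.$$
Put $D_k(z)=\langle G_k(z),z\rangle$. It is nonnegative because $\psi$ is convex.

### 2.2 The algorithm and its tuning

For constants $A\ge1$ and $B>0$ and a number $t\ge0$, let
$$\lambda_k=A(\tau_0\vee\tau_k),\qquad \mu=A\Big(\sqrt{\log p/N}+\sqrt{t/s}\Big).\tag{4}$$
The parameter $\lambda_\beta$ in equation (8) of LZCL is $N\mu$ with $t=T$.

**Algorithm 1 (TransGLM).**

*Step 1.* Let $\hat\beta^{\rm init}$ minimize $L_0(b)+\lambda_0\|b\|_1$.

*Step 2.* With $d_0=0$, let $(\hat\beta,\hat\delta_1,\dots,\hat\delta_K)$ minimize $\mu\|b\|_1+\sum_k\pi_k\lambda_k\|d_k\|_1$ over $(b,d_1,\dots,d_K)$, subject to
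$$\|\nabla L_k(b+d_k)\|_\infty\le\lambda_k\ \text{ for all }k,\qquad \Big\|\sum_k\pi_k\nabla L_k(b+d_k)\Big\|_\infty\le\mu,\tag{5}$$
$$\|b-\hat\beta^{\rm init}\|_1\le\lambda_0^{-1},\qquad \|d_k\|_2\le B\ \text{ for all }k.\tag{6}$$

We adopt three conventions, which are justified in Section 5.2.

- **(C1)** The parameter $\lambda_k$ is on the scale of an average. LZCL print it next to unnormalized sums, where it has to be multiplied by $n_k$. Bai et al. (2024) use the same scaling as we do.
- **(C2)** The true contrasts lie in the ball over which the program searches, that is, $\|\delta_k\|_2\le B$.
- **(C3)** The failure probability carries a factor $K+1$. The factor is absorbed into the exponent when $K$ is fixed, and more generally when $\log(K+1)=O(m)$.

### 2.3 Rationale from averaging

Let $u=\hat\beta-\beta$, $v_k=\hat\delta_k-\delta_k$ and $\bar v=\sum_k\pi_kv_k$, and write
$$u=(u+\bar v)-\bar v.$$
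The constraints (5) make $u+\bar v$ small in $\ell_2$. The objective makes $\bar v$ small in $\ell_1$. The target constraint bounds $G_0(u)$ in $\ell_\infty$, so $\bar v$ contributes little to $\langle G_0(u),u\rangle$. Target curvature then makes $u$ small in $\ell_2$. Lemma 4.2 carries out this argument.

## 3 Theoretical guarantees

The following conditions are contained in Conditions 3.1–3.3 of LZCL. We only give names to the constants.

**Condition 3.1 (Designs).** For all $k$ and $i$, $\|x_{ki}\|_{\psi_2}\le\sigma$ and $\mathbb E[\ddot\psi(x_{ki}^\top w_k)x_{ki}x_{ki}^\top]\succeq\kappa I_p$, where $\kappa>0$.

**Condition 3.2 (Errors).** For all $k$ and $i$, $\|\varepsilon_{ki}\|_{\psi_2}\le\sigma$.

**Condition 3.3 (Link).** For some $M\ge1$, we have $0<\ddot\psi\le M$, and $\log\ddot\psi$ is $M$-Lipschitz.

**Theorem 3.1 (Convergence rate).** *Assume Conditions 3.1–3.3. Fix $a\ge1$, then a sufficiently large $A$, then a sufficiently small $c_1>0$. Suppose that $\|\beta\|_0\le s$, that $\|\delta_k\|_q\le h$ and $\|\delta_k\|_2\le B$ for all $k$, and that*
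$$s\log p\le c_1n_0,\qquad T\le c_1,\qquad Kn_0\le N.\tag{7}$$
*Choose $t\in[T\wedge h^2,\,T]$ in (4). If $t<T$, assume also that $sT\log p\le1$. Then, with probability at least $1-(K+1)e^{-am}$, both minima in Algorithm 1 are attained and every output satisfies*
$$\|\hat\beta-\beta\|_2^2\lesssim\frac{s\log p}{N}+t,\qquad \|\hat\beta-\beta\|_1\lesssim s\sqrt{\frac{\log p}{N}}+\sqrt{st}.$$

All the sample size conditions here follow from (3). If $\log(K+1)\le(a-1)m$, the probability is at least $1-e^{-m}$, which is the form stated by LZCL.

The choice $t=T\wedge h^2$ gives both (1) and (2) in every regime.

The original choice $t=T$ gives (2), without the conditions $s\log p\le\sqrt N$ and $sT\log p\le c_1$. It also gives (1) whenever
$$T\lesssim s\log p/N+T\wedge h^2.\tag{8}$$
This covers $q=0$, and it covers $q>0$ with $h\gtrsim\sqrt{\log p/n_0}$. The next result shows that (8) cannot be removed.

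**Proposition 3.1 (The bounds are attained).** *Consider the linear model with independent uniform $\pm1$ design entries and independent $N(0,1)$ errors. Let all $\delta_k=0$, and let $\beta$ have $s$ entries equal to $1$ and the others equal to $0$. Assume the hypotheses of Theorem 3.1 and $t\le s\tau_0^2$. Then, with probability at least $1-2(K+1)e^{-am}$,*
$$\|\hat\beta-\beta\|_2^2\ge s\mu^2/64\ge A^2t/64,\qquad \|\hat\beta-\beta\|_1\ge s\mu/8.$$

Suppose that the ratio of the left side of (8) to its right side diverges. Then eventually $h^2<T$, which forces $T\le\tau_0^2$. Proposition 3.1 applies with $t=T$ and contradicts (1).

For example, take $K=s=q=1$, $p=n_0=n$, $n_1=n^2$ and $h=\sqrt{\log n}/n$. Condition (3) holds for large $n$, and (1) asserts a squared error of $O(n^{-2}\log n)$. With probability tending to one, the squared error is at least $n^{-3/2}(\log n)/64$. The same example shows that the constant in (2), which LZCL print only in front of the first term, must multiply both terms.

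## 4 Proof of Theorem 3.1

We take $c_1\le1$. By (7),
$$\tau_0\le1,\qquad \sum_k\pi_k\tau_k^2=\frac{(K+1)\log p}{N}\le2\tau_0^2.\tag{9}$$

### 4.1 The good event

We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1). If $Z_1,\dots,Z_n$ are independent and $\|Z_i\|_{\psi_1}\le\nu$, then for an absolute constant $C$ and all $x>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_i(Z_i-\mathbb EZ_i)\Big|>C\nu\Big(\sqrt{\frac xn}+\frac xn\Big)\Big)\le2e^{-x}.$$
It applies to products of sub-Gaussian variables, since $\|UV\|_{\psi_1}\le C\|U\|_{\psi_2}\|V\|_{\psi_2}$ (ibid., Lemma 2.7.7).

**Lemma 4.1 (Noise and curvature).** *For large $A$, with probability at least $1-(K+1)e^{-am}$, the following hold for all $k$ and all $z\in\mathbb R^p$:*
$$\|\xi_k\|_\infty\le\frac A2\tau_k,\qquad \Big\|\sum_k\pi_k\xi_k\Big\|_\infty\le\frac A2\sqrt{\frac{\log p}N},\tag{10}$$
$$\|z\|_{(k)}\lesssim\|z\|_2+\tau_k\|z\|_1,\tag{11}$$
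$$\|z\|_2\lesssim\sqrt{D_k(z)}+D_k(z)+\tau_k\|z\|_1.\tag{12}$$

*Proof.* We discard at most $4(K+1)$ events, each of probability at most $2e^{-am}$. Since $m\ge\log2$, running the argument with $a+3$ in place of $a$ gives the stated probability. Fix $k$ and write $n,\tau,x_i,w$ for $n_k,\tau_k,x_{ki},w_k$.

*Noise.* Apply Bernstein's inequality to each coordinate, with $x=(a+1)\log p$. This gives the second bound in (10), because $N\ge\log p$. It gives the first bound when $n>\log p$.

If $n\le\log p$, Bernstein's inequality instead gives $\max_j\|e_j\|_{(k)}\lesssim\tau$ and, with $x=an$, $n^{-1}\sum_i\varepsilon_{ki}^2\lesssim1$. Then (10) follows from Cauchy–Schwarz and (11) from the triangle inequality. Also (12) is trivial, as $\tau\ge1$. So assume $\tau<1$ from now on.

*A lattice.* Let $\mathcal N_r=\{z\in\tau\mathbb Z^p:\tau\|z\|_1\le r\}$. Each of its points is a sum of $\lfloor r/\tau^2\rfloor$ vectors from $\{0,\pm\tau e_1,\dots,\pm\tau e_p\}$. Hence
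$$|\mathcal N_r|\le(2p+1)^{r/\tau^2}\le e^{3rn}.$$
Write $z=z^\circ+z'$, where $z^\circ$ rounds each coordinate of $z$ toward zero to a multiple of $\tau$. Both parts are coordinatewise no larger than $z$ in absolute value, and $\|z'\|_\infty\le\tau$.

*Proof of (11).* Bernstein's inequality with $x=(6+a)n$ and a union bound give $\|z\|_{(k)}\lesssim\|z\|_2$ on $\mathcal N_2$. By homogeneity, it suffices to bound $\|z\|_{(k)}$ when $\|z\|_2+\tau\|z\|_1\le1$. Then $z^\circ\in\mathcal N_2$, and $z'$ lies in the polytope
$$\{v:\|v\|_\infty\le\tau,\ \|v\|_1\le J\tau\},\qquad J=\lceil\tau^{-2}\rceil\le2\tau^{-2}.$$
The vertices of this polytope have at most $J$ nonzero entries, each equal to $\pm\tau$. They therefore lie in $\mathcal N_2$ and have Euclidean norm at most $\sqrt2$. By convexity, $\|z\|_{(k)}\le\|z^\circ\|_{(k)}+\|z'\|_{(k)}\lesssim1$.

*Proof of (12).* Define
$$\phi(y)=\frac{y^2}{1+M|y|},\qquad \omega_i=\ddot\psi(x_i^\top w),\qquad F(z)=\frac1n\sum_i\omega_i\phi(x_i^\top z).$$
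The function $\phi$ is $1$-Lipschitz, and $\phi(ry)\ge(r^2\wedge r)\phi(y)$ for $r\ge0$. Condition 3.3 and the inequality $1-e^{-x}\ge x/(1+x)$ for $x\ge0$ give
$$y\{\dot\psi(b+y)-\dot\psi(b)\}\ge\ddot\psi(b)\,|y|\int_0^{|y|}e^{-Mr}\,dr\ge\ddot\psi(b)\phi(y).$$
Thus $D_k\ge F$.

Fix $z$ with $1/2\le\|z\|_2\le1$, and put $Y_i=x_i^\top z$. By Condition 3.1 and Cauchy–Schwarz,
$$(\kappa/4)^2\le(\mathbb E[\omega_iY_i^2])^2\le\mathbb E[\omega_i\phi(Y_i)]\;\mathbb E[\omega_iY_i^2(1+M|Y_i|)].$$
The last factor is bounded, so $\mathbb EF(z)\ge3\gamma$ for a constant $\gamma>0$. Since $0\le\omega_i\phi(Y_i)\le MY_i^2$, Bernstein's inequality gives $\mathbb P(F(z)<2\gamma)\le2e^{-2cn}$.

Let $\theta\le1/4$ be a small positive constant with $3\theta\le c$ and $a\theta^2\le c$. If $\tau>\theta$, then (12) is trivial. Otherwise a union bound shows that, outside an event of probability $2e^{-cn}\le2p^{-a}$, we have $F\ge2\gamma$ at all points of $\mathcal N_\theta$ with Euclidean norm in $[1/2,1]$.

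Now let $\|z\|_2=1$ and $\tau\|z\|_1\le\theta$. Then $\|z'\|_2^2\le\tau\|z\|_1\le\theta$, so $z^\circ$ is one of those points. By (11), for small enough $\theta$,
$$F(z)\ge F(z^\circ)-M\|z'\|_{(k)}\ge2\gamma-C(\sqrt\theta+\theta)\ge\gamma.$$
After rescaling, every $z$ satisfies either $\|z\|_2\le\tau\|z\|_1/\theta$ or $D_k(z)\ge\gamma(\|z\|_2^2\wedge\|z\|_2)$. Each alternative implies (12). ∎

### 4.2 A scalar inequality

The rest of Section 4 is deterministic and takes place on the event of Lemma 4.1. Put $\rho=\sqrt s\,\mu$. By (4) and (7),
$$t\le\rho^2\le2A^2(s\log p/N+t),\qquad \rho+\sqrt s\,\tau_0\lesssim\sqrt{c_1}.$$
It therefore suffices to prove $\|\hat\beta-\beta\|_2\lesssim\rho$ and $\|\hat\beta-\beta\|_1\lesssim\sqrt s\,\rho$.

By the mean value theorem, $G_k(z)=Hz$ for a matrix $H$, depending on $z$, with $0\preceq H\preceq MX_k^\top X_k/n_k$. Since $2z^\top Hr\le z^\top Hz+r^\top Hr$, we get
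$$0\le D_k(z)\le2\langle G_k(z),z-r\rangle+M\|r\|_{(k)}^2\qquad\text{for all }z,r\in\mathbb R^p.\tag{13}$$
Also, by (9) and (11),
$$\max_k\|r_k\|_1\le\rho\quad\text{implies}\quad\sum_k\pi_k\|r_k\|_{(k)}^2\lesssim\rho^2.\tag{14}$$

**Lemma 4.2 (Error bound).** *Let $z_k=u+v_k+r_k$ for $0\le k\le K$, where $v_0=r_0=0$, $\|v_k\|_2\le2B$ and $\|r_k\|_1\le\rho$. Define*
$$R=\rho^2+\mu\|u\|_1+\sum_k\pi_k\lambda_k\|v_k\|_1,\qquad V=\Big(\sum_k\pi_k\|v_k\|_2^2\Big)^{1/2}.$$
*Suppose that*

*(a) $\|\sum_k\pi_kG_k(z_k)\|_\infty\le2\mu$;*

*(b) either $\|G_k(z_k)\|_\infty\le2\lambda_k$ for all $k$, or $v_k=0$ for all $k$;*

*(c) $R\le C_0\,\rho\,(\rho+\|u\|_2+V)$.*

*If $\rho+\sqrt s\,\tau_0$ is below a small constant, then $\|u\|_2\lesssim\rho$ and $\|u\|_1\lesssim\sqrt s\,\rho$. The constants here may also depend on $C_0$.*

*Proof.* Put $W=\sqrt R+R+\tau_0\|u\|_1$, so that $\rho\le W$. We show that $\|u\|_2+V\lesssim W$ and then apply (c).

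*Step 1: the individual fits.* Let $Q_k=D_k(z_k)+\lambda_k\|v_k\|_1$. Apply (13) with $r=r_k$, followed by (14), (a) and (b):
$$\sum_k\pi_kQ_k\le2\Big\langle\sum_k\pi_kG_k(z_k),u\Big\rangle+2\sum_k\pi_k\langle G_k(z_k),v_k\rangle+CR\lesssim R.\tag{15}$$
Since $\tau_k\le\lambda_k$, inequality (12) gives
$$\|u+v_k\|_2\lesssim\sqrt{Q_k}+Q_k+\tau_k\|u\|_1+(1+\tau_k)\rho.\tag{16}$$

*Step 2: the target.* Let $\bar v=\sum_k\pi_kv_k$. Average (16) with the weights $\pi_k$. By (9), (15) and Jensen's inequality,
$$\|u+\bar v\|_2\lesssim W.$$
If all $v_k=0$, this says $\|u\|_2\lesssim W$.

Otherwise (b) gives $\|G_0(u)\|_\infty\le2\lambda_0$. Since $\tau_0\le\lambda_0\le\lambda_k$, we have $\tau_0\|\bar v\|_1\le\lambda_0\|\bar v\|_1\le R$. Hence (11) gives $\|u+\bar v\|_{(0)}\lesssim W$. Now (13) with $z=u$ and $r=u+\bar v$ yields
$$D_0(u)\le-2\langle G_0(u),\bar v\rangle+CW^2\le4R+CW^2\lesssim W^2.$$
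We also have $D_0(u)\le2\lambda_0\|u\|_1\lesssim W$. Inserting these two bounds into (12) gives $\|u\|_2\lesssim W$ again.

*Step 3: the contrasts.* For each $k$,
$$\|v_k\|_2\lesssim\|u\|_2+\sqrt{Q_k}+\tau_k\|u\|_1+(1+\tau_k)\rho.$$
This follows from (16) if $Q_k\le1$, and from $\|v_k\|_2\le2B$ if $Q_k>1$. Squaring and averaging gives $V\lesssim W$, by (9), (15) and Step 2.

*Step 4: conclusion.* We have $\rho\,\tau_0\|u\|_1=\sqrt s\,\tau_0\,\mu\|u\|_1\le\sqrt s\,\tau_0R$. So (c) gives
$$R\lesssim\rho W\le\rho\sqrt R+(\rho+\sqrt s\,\tau_0)R.$$
The last term is absorbed into the left side, leaving $R\lesssim\rho^2$. The same display then gives $W\lesssim\rho$. Thus $\|u\|_2\lesssim\rho$ and $\|u\|_1\le R/\mu\lesssim\sqrt s\,\rho$. ∎

To verify (c) we use the coordinatewise triangle inequality
$$\|v\|_1+\|d\|_1-\|d+v\|_1\le2\sum_j\big(|v_j|\wedge|d_j|\big).\tag{17}$$
For $d=\beta$, the right side is at most $2\sqrt s\,\|v\|_2$.

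**Corollary 4.1 (Pooled Lasso).** *Suppose that $\max_k\|\delta_k\|_1\le\rho$. Then $\sum_k\pi_kL_k(b)+\mu\|b\|_1$ has a minimizer, and every minimizer $\tilde\beta$ satisfies*
$$\Big\|\sum_k\pi_k\nabla L_k(\tilde\beta)\Big\|_\infty\le\mu,\qquad\|\tilde\beta-\beta\|_2\lesssim\rho,\qquad\|\tilde\beta-\beta\|_1\lesssim\sqrt s\,\rho.$$

*Proof.* Each $L_k$ lies above its tangent plane at $w_k$. By (10), the objective is therefore at least $\mu\|b\|_1/2$ plus a term free of $b$, so a minimizer exists.

Put $u=\tilde\beta-\beta$, $v_k=0$ and $r_k=-\delta_k$, so that (b) holds. The optimality condition is
$$\sum_k\pi_kG_k(z_k)=\sum_k\pi_k\xi_k-\mu\zeta,$$
where $\zeta$ is a subgradient of $\|\cdot\|_1$ at $\tilde\beta$. This gives the first assertion and (a). By (13), (14), (10) and (17), in that order,
$$-C\rho^2\le\sum_k\pi_k\langle G_k(z_k),u\rangle\le\frac\mu2\|u\|_1+\mu(\|\beta\|_1-\|\beta+u\|_1)\le2\rho\|u\|_2-\frac\mu2\|u\|_1.$$
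This gives (c), and Lemma 4.2 applies. ∎

### 4.3 Completion of the proof

Apply Corollary 4.1 to the target study alone, that is, with $K=0$, $N=n_0$ and $\mu=\lambda_0$. It shows that $\hat\beta^{\rm init}$ exists. Since $s\lambda_0^2\le A^2c_1$, it also gives
$$\|\hat\beta^{\rm init}-\beta\|_1\le Cs\lambda_0\le1/(2\lambda_0).\tag{18}$$
By (10) and (18), the true parameter satisfies (5) and (6). The feasible set is thus nonempty and compact, and the minimum in Step 2 is attained.

Put $u=\hat\beta-\beta$ and $z_k=u+\hat\delta_k-\delta_k$, with $\hat\delta_0=0$. Hypotheses (a) and (b) of Lemma 4.2 follow from (5) and (10). Only (c) remains. Let $\eta\in(0,1]$ be a small constant, fixed in Case 2 before $c_1$ is chosen.

**Case 1: $\rho^2\ge\eta^2T$.** This is the only case when $t=T$. Take $v_k=\hat\delta_k-\delta_k$ and $r_k=0$.

Since $\|\delta_k\|_q\le h$, at most $T/\tau_0^2$ entries of $\delta_k$ exceed $\tau_0$ in absolute value. The other entries have $\ell_1$-norm at most $T/\tau_0$. So for $d=\delta_k$, the right side of (17) is at most $2(\sqrt T\|v\|_2+T)/\tau_0$.

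The objective at the minimizer is no larger than at the true parameter. Hence (17) gives
$$R\le\rho^2+2\rho\|u\|_2+2\sum_k\pi_k\frac{\lambda_k}{\tau_0}\big(\sqrt T\|v_k\|_2+T\big)\lesssim\rho^2+\rho\|u\|_2+\sqrt T\,V+T.$$
The last step uses Cauchy–Schwarz and the bound $\sum_k\pi_k\lambda_k^2\le3A^2\tau_0^2$, which follows from (9). As $\sqrt T\le\rho/\eta$, hypothesis (c) holds.

**Case 2: $\rho^2<\eta^2T$.** Now $t<T$, so $h^2\le t\le\rho^2<T$ and $sT\log p\le1$. The inequality $h^2<T$ forces $q>0$ and $h<\tau_0$, and hence $T\le\tau_0^2$. Therefore
$$\|\delta_k\|_1\le h\le\rho,\qquad\rho\le\eta\tau_0,\qquad\sqrt s\,\rho\le\eta/\sqrt{\log p}.$$

Let $\tilde\beta$ be the pooled Lasso of Corollary 4.1. We claim that $(\tilde\beta,0,\dots,0)$ is feasible. By Cauchy–Schwarz, (11) and the corollary,
$$\|G_k(\tilde\beta-w_k)\|_\infty\le M\max_j\|e_j\|_{(k)}\,\|\tilde\beta-w_k\|_{(k)}\lesssim(1+\tau_k)(\rho+\tau_k\sqrt s\,\rho)\lesssim\eta(\tau_0+\tau_k).$$
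The last step uses $\tau_0\le1$ and $1+\tau_k\lesssim\sqrt{\log p}$. The implied constants do not depend on $\eta$, and we fix $\eta$ so that the bound is at most $\lambda_k/2$.

Together with (10) and the first assertion of the corollary, this gives (5). Moreover $\|\tilde\beta-\beta\|_1\le C\sqrt s\,\tau_0\le1/(2\lambda_0)$ for small $c_1$, so (18) gives (6). This proves the claim.

Take $v_k=\hat\delta_k$ and $r_k=-\delta_k$. Comparison with this feasible point gives
$$\mu\|\beta+u\|_1+\sum_k\pi_k\lambda_k\|v_k\|_1\le\mu\|\tilde\beta\|_1\le\mu\|\beta\|_1+C\rho^2.$$
By (17), $R\le2\rho\|u\|_2+C\rho^2$, so (c) holds.

In both cases Lemma 4.2 gives $\|u\|_2\lesssim\rho$ and $\|u\|_1\lesssim\sqrt s\,\rho$. ∎

## 5 Necessity of the corrections

This section uses the linear model with $\pm1$ design entries and $N(0,1)$ errors. Here $G_k(z)=\hat\Sigma_kz$, where $\hat\Sigma_k=X_k^\top X_k/n_k$, and $\|\hat\Sigma_kz\|_\infty\le\|z\|_1$.

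### 5.1 Proof of Proposition 3.1

Each entry of $n_k(\hat\Sigma_k\beta-\beta)$ is a sum of at most $sn_k$ independent signs. By Hoeffding's inequality, it exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2sn_k)\}$. So, outside an event of probability $(K+1)p^{-a}$,
$$\|\hat\Sigma_k\beta\|_\infty\le1+C\sqrt s\,\tau_k\qquad\text{for all }k.$$
Assume this and the event of Lemma 4.1.

Let $z=-\mu\beta/8$. Since $t\le s\tau_0^2$, we have $\mu\le2\lambda_0$. For small $c_1$ we have $\mu\le1$ and, using (9),
$$\|G_k(z)\|_\infty\le\frac\mu8+C\rho\tau_k\le\frac{\lambda_k}2,\qquad\Big\|\sum_k\pi_kG_k(z)\Big\|_\infty\le\frac\mu8(1+C\sqrt s\,\tau_0)\le\frac\mu2,\qquad\|z\|_1\le\frac1{2\lambda_0}.$$
By (10) and (18), the point $(\beta+z,0,\dots,0)$ is feasible. Hence $\|\hat\beta\|_1\le\|\beta+z\|_1=s-s\mu/8$.

With $S$ the support of $\beta$, it follows that $\|(\hat\beta-\beta)_S\|_1\ge s\mu/8$. Cauchy–Schwarz then gives $\|\hat\beta-\beta\|_2^2\ge s\mu^2/64$. ∎

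### 5.2 The three conventions

Without (C1), the target constraint would read $\|n_0\nabla L_0(\hat\beta)\|_\infty\le\lambda_0$. This forces
$$\|\hat\beta-\beta\|_1\ge\|\xi_0\|_\infty-\lambda_0/n_0,$$
and each entry of $\xi_0$ is $N(0,1/n_0)$. Taking $h=0$, $K=s=1$, $p=n_0\to\infty$ and $N=n_0^2$ contradicts (2).

For (C2) and (C3), note that (6) implies
$$\|b+d_k\|_1\le U:=\|\hat\beta^{\rm init}\|_1+\lambda_0^{-1}+\sqrt p\,B,$$
where $U$ depends only on the target sample. By (5), a feasible point can exist only if
$$\Big\|\frac1{n_k}\sum_ix_{ki}y_{ki}\Big\|_\infty\le\lambda_k+U\qquad\text{for all }k.\tag{19}$$

First take $q=0$, $h=1$ and $\delta_1=\Delta e_1$, and let $\Delta\to\infty$ with everything else fixed. The left side of (19) diverges for $k=1$.

Next take $K\to\infty$ identically distributed auxiliary studies with zero contrasts and a fixed size $n_1\ge n_0/c_1$. The left sides of (19) for $k\ge1$ are then independent copies of an unbounded random variable, so their maximum diverges.

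Both examples are compatible with (3), and in both the feasible set is empty with probability tending to one. Thus the true contrasts must be bounded, as in (C2), and the probability must depend on $K$, as in (C3).
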